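# Efficient estimation of the range of a high-dimensional separable Gaussian process under fixed domain asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-variate Gaussian process with separable Matérn covariance and known smoothness is observed once at $n$ sites of a bounded subset of $\mathbb R^d$, $d\le3$. Its colocated covariance matrix $A$ is unknown. For fixed $p$, the range cannot be estimated consistently. We let $p$ be at least proportional to $n$ and determine exactly how many independent replicates the $p$ variables are worth. The answer is
$$N(A)=\frac n3\Big\{1-\big(1-\tfrac pn\big)_+^3+4\pi^2\int\rho^3\Big\},$$
where $\rho$ is the Marchenko–Pastur density associated with $A$, on the logarithmic scale. We prove the corresponding asymptotic minimax bound over the matrices with the same eigenvalues as $A$, and attain it with an explicit estimator that does not use $A$. This holds for every $A$ if $p=O(n)$, and for larger $p$ under a tail condition that covers summable power-law eigenvalues. When $p/n\to c\in(0,1)$, maximum likelihood is worth only $p(1-p/n)$ replicates and is strictly inefficient for every $A$. When $p\ge n$, the minimax value over all $A$ is $n/3$.

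## 1. Introduction

The covariance parameters of a Gaussian process usually have to be estimated from a single realization. Under fixed domain asymptotics, where the sites accumulate in a bounded set, only microergodic parameters can be estimated consistently [26]. For the univariate Matérn model with smoothness $\nu$, variance $\sigma^2$ and inverse range $\theta$ in dimension $d\le3$, the product $\sigma^2\theta^{2\nu}$ is microergodic and $\theta$ is not [2, 3]. The maximum likelihood estimator (MLE) of the product is asymptotically normal [2, 4]. Local asymptotic normality and efficiency of the MLE have recently been established for large classes of univariate models [5, 6].

It is natural to ask whether measuring more variables at each site reveals the range. Velandia, Bachoc, Bevilacqua, Gendre and Loubes [1] study the separable model $A\otimes R_\theta$ with two variables and exponential correlation. They show that $\theta$ remains non-microergodic, and obtain the limit law of the MLE of the microergodic parameters. Related equivalence results are in [7, 8]. The obstruction persists for any fixed number $p$ of variables.

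When $p$ grows, the outcome depends on what is known about $A$. If $A$ is known up to scale, the variables can be decorrelated and give $p$ independent replicates. Parametric forms of $A$ are treated in [9]. For unrestricted $A$, McCullagh [10] found that the Fisher information of the profile likelihood is proportional to $p(n-p)$. It therefore decreases beyond $p=n/2$ and vanishes at $p=n$. He also proposed a marginal likelihood, depending on an ordering of the variables, whose information does not decrease, but he obtained no closed form for that information and no optimality result. Hoff [11] proved negative results for tests invariant under linear transformations of the variables. Efron [12] and Chen and Liu [13] study how correlation between the variables affects tests of independence between the observations. To our knowledge, the exact efficiency bound has not been determined in either asymptotic framework.

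In this paper we find the bound and an estimator that attains it. Let $I_n(\theta)$ be the information in one univariate realization with unknown variance. Assume that $p$ is at least proportional to $n$ and that $A$ satisfies the tail condition (4) below, which is no restriction when $p=O(n)$. We show the following.

- If the eigenvectors of $A$ are unknown, the optimal asymptotic variance is $1/\{N(A)I_n(\theta)\}$, even when the eigenvalues are known.
- One explicit estimator attains this variance for all such $A$, with no bound on the condition number.
- If $p/n\to c\in(0,1)$, the efficiency of the MLE is at most $(1-c)/(1-c+c^2/3)$, whatever $A$ is.

Without the tail condition, we obtain the minimax number of replicates over all $A$, namely $\frac n3\{1-(1-p/n)_+^3\}$.

Several ingredients come from random matrix theory. The weights of our estimator are a smoothed form of Stein's eigenvalue weights [14], in the spirit of Ledoit and Wolf [16]. The integral of a cubed density is the form taken by Voiculescu's free Fisher information [17]. Lemma 4.2 is related to the Ledoit–Péché formula [15], which describes averages of eigenvector overlaps. An efficiency bound needs more than averages, since one must exclude information carried by the fine structure of the sample eigenvalues. We do this with a one-sided bound on the Hessian of the log-density.

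Section 2 describes the model and defines $N(A)$. Section 3 treats the MLE. Section 4 contains the main theorem, Section 5 gives examples, and Section 6 lists open problems. The lemmas are proved in the appendix.

## 2. The model and the effective number of replicates

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_{op}$ for the operator norm. The traceless part of an $n\times n$ matrix $M$ is $M^\circ=M-n^{-1}\operatorname{tr}(M)\,\mathrm{Id}$. The positive constants $C,c$ never depend on $n,p,A$ or $\theta$.

Let $Z$ be a centered $p$-variate Gaussian process on $T\subset\mathbb R^d$ with
$$\operatorname{Cov}(Z_i(s),Z_j(s'))=A_{ij}\,\mathcal M_\nu(\theta\|s-s'\|),\qquad \mathcal M_\nu(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}x^\nu\mathcal K_\nu(x).\tag{1}$$
Here $\nu>0$ is known, $\theta\in\Theta=[\theta_-,\theta_+]\subset(0,\infty)$, and $A$ is positive definite. We observe the $n\times p$ matrix $X=(Z_k(s_j))_{j,k}$, so that $\operatorname{vec}X\sim\mathcal N(0,A\otimes R_\theta)$.

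Since the scale of $A$ is free, **we normalize $R_\theta$ so that $\det R_\theta=1$**. This multiplies $A$ by a scalar, which does not affect (3) or (4) below. The law of $X$ is denoted by $P_{\theta,A}$.

For $\theta_0,\theta\in\Theta$, let $L(\theta)=\log(R_{\theta_0}^{-1/2}R_\theta R_{\theta_0}^{-1/2})$, which is traceless. The proofs use only the following property of the family $R_\theta$.

**Condition (R).** The map $\theta\mapsto R_\theta$ is $C^2$, and there are numbers $\tau_n\ge1$ such that, for large $n$ and all $\theta_0,\theta\in\Theta$,
$$\|L'(\theta)\|_{op}\le C,\qquad \|L'(\theta)\|+\|L''(\theta)\|\le C\tau_n,\qquad \|L(\theta)\|\ge c\,\tau_n|\theta-\theta_0|.$$

**Lemma 2.1.** *If $T$ is bounded and $d\le3$, then model (1) satisfies (R) with $\tau_n=1$, for any choice of $n$ distinct sites. If $d=1$, $\nu=1/2$ and $s_j=j$, it satisfies (R) with $\tau_n=\sqrt n$.*

The second case is the autoregressive model of [10]. We set
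$$B_\theta=R_\theta^{-1/2}R_\theta'R_\theta^{-1/2},\qquad I_n(\theta)=\tfrac12\|B_\theta\|^2.$$
Then $B_{\theta_0}=L'(\theta_0)$ is traceless and $I_n(\theta)\asymp\tau_n^2$. If $A$ were known, the Fisher information for $\theta$ would be $pI_n(\theta)$.

Let $a_1\ge\dots\ge a_p>0$ be the eigenvalues of $A$, and put $a_k=0$ for $k>p$. We recall the following facts from [21]. There is a unique probability measure $\mu$ on $[0,\infty)$, the Marchenko–Pastur law, such that $b(z)=n\int(x-z)^{-1}d\mu(x)$ satisfies
$$n=-z\,b(z)+\sum_{k=1}^p\frac{a_kb(z)}{1+a_kb(z)},\qquad \operatorname{Im}z>0.\tag{2}$$
It has mass $\alpha=(1-p/n)_+$ at zero and a continuous density on $(0,\infty)$. Let $\rho$ be the density of the latter part in the variable $t=\log x$, so that $\int\rho=1-\alpha$. We define the *effective number of replicates*
$$N(A)=\frac n3\Big(1-\alpha^3+4\pi^2\int_{\mathbb R}\rho(t)^3\,dt\Big).\tag{3}$$

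Fix $\Lambda\ge1$, on which the constants may depend. Let $\mathcal A_n$ be the set of positive definite matrices, of any size $p$, such that
$$p\ge n/\Lambda\qquad\text{and}\qquad\sum_{k>10n}a_k\le\Lambda\,n\,a_{10n}.\tag{4}$$
The second inequality holds for **every** $A$ if $p\le\Lambda n$. For a suitable $\Lambda$, it also holds for every $p$ if $a_k/a_1\asymp k^{-s}$ for $k\le p$, with $s>1$.

**Lemma 2.2.** *Let $A\in\mathcal A_n$ and $\Phi(\zeta)=\int\frac{e^\zeta+x}{e^\zeta-x}\,d\mu(x)$. Then $|\Phi(\zeta)|\le C$ for $0<\operatorname{Im}\zeta\le\pi$, and*
$$|\Phi'(t+i\eta)|\le C\eta^{-2/3},\qquad t\in\mathbb R,\ 0<\eta\le1.$$
*Consequently $\Phi$ extends continuously to $\mathbb R$, with $\operatorname{Im}\Phi=-2\pi\rho$ there. Moreover,*
$$\int(\operatorname{Re}\Phi(t))^2\rho(t)\,dt+\alpha(1-\alpha)^2=N(A)/n.\tag{5}$$

In particular, $\rho\le C$ and $N(A)\asymp n$ on $\mathcal A_n$.

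In all limit statements, $p$, $A$ and the true value $\theta_0$ may vary with $n$, with $\theta_0$ staying in a compact subset of the interior of $\Theta$. The convergences are therefore uniform in these parameters.

## 3. Asymptotic distribution of the maximum likelihood estimator

We first record some properties of Haar matrices. The normal approximation follows the method of E. Meckes [19]; see [20] for related bounds.

**Lemma 3.1.** *Let $n\ge3$, let $U$ be Haar distributed on $O(n)$, let $B,\tilde B$ be traceless symmetric matrices, and let $D$ be symmetric. Then $W=\operatorname{tr}(BUDU^\top)$ is centered, and*
$$\mathbb E\big[W\operatorname{tr}(\tilde BUDU^\top)\big]=\frac{2\operatorname{tr}(B\tilde B)\,\|D^\circ\|^2}{(n-1)(n+2)}.\tag{6}$$
*Suppose that $D$ is diagonal. Put $\sigma^2=\operatorname{var}W$, $\beta=\|B\|_{op}\|D\|_{op}$ and $\Gamma=\|BUDU^\top-UDU^\top B\|^2$. Then*
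$$\mathbb E\Gamma=n\sigma^2,\qquad\operatorname{var}\Gamma\le C\sigma^2\beta^2,\qquad\big|\mathbb Ee^{isW}-e^{-s^2\sigma^2/2}\big|\le Cs^2\sigma\beta/n.\tag{7}$$

For $p=n$ the profile likelihood does not depend on $\theta$, and for $p>n$ the likelihood is unbounded. For $p<n$, the next theorem shows that the information computed in [10] gives the limit law of the MLE.

**Theorem 3.2.** *Assume (R) and $\min(p,n-p)\to\infty$, and put $k_n=p(1-p/n)$. Let $\hat\theta$ be the MLE of $\theta$ when $A$ is unrestricted. Then, for any sequence of matrices $A$,*
$$\sqrt{k_nI_n(\theta_0)}\,(\hat\theta-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*Proof.* Up to a constant, the profile log-likelihood is $\ell_n(\theta)=-\frac n2\log\det(X^\top R_\theta^{-1}X)$. Let $V$ and $V_\perp$ be orthonormal bases of the column space of $R_{\theta_0}^{-1/2}X$ and of its orthogonal complement. The projector $P=VV^\top$ is distributed as $UDU^\top$, where $D$ is a diagonal projector with $\|D^\circ\|^2=k_n$.

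With $L=L(\theta)$, we have $\ell_n(\theta)-\ell_n(\theta_0)=-\frac n2f(1)$, where $f(s)=\log\det(V^\top e^{-sL}V)$. The projector $P_s$ on the range of $e^{-sL/2}V$ satisfies
$$P_s'=P_sLP_s-\tfrac12(P_sL+LP_s).\tag{8}$$
Its kernel is spanned by $e^{sL/2}V_\perp$. Hence $f'(s)=-\operatorname{tr}(P_sL)$ and
$$f''(s)=\|(\mathrm{Id}-P_s)LP_s\|^2=\big\|(V_\perp^\top e^{sL}V_\perp)^{-1/2}\,V_\perp^\top LV\,(V^\top e^{-sL}V)^{-1/2}\big\|^2.$$
For $s\in[0,1]$, this lies between $e^{-2\|L\|_{op}}f''(0)$ and $e^{2\|L\|_{op}}f''(0)$.

Put $v=\tau_n\sqrt{k_n}(\theta-\theta_0)$ and $M_\theta=L(\theta)/\{\tau_n(\theta-\theta_0)\}$, extended by continuity at $\theta_0$. By (R), $c\le\|M_\theta\|\le C$ and $\|M_\theta'\|\le C$. Taylor's formula gives
$$\ell_n(\theta)-\ell_n(\theta_0)=vY_1(\theta)-\frac{v^2}4e^{O(|\theta-\theta_0|)}\|Y_2(\theta)\|^2,\tag{9}$$
where
$$Y_1(\theta)=\frac{n\operatorname{tr}(PM_\theta)}{2\sqrt{k_n}},\qquad Y_2(\theta)=\sqrt{\frac n{k_n}}\,(\mathrm{Id}-P)M_\theta P.$$

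For symmetric $M$ we have $\|MP-PM\|^2=2\|(\mathrm{Id}-P)MP\|^2$. Lemma 3.1 therefore shows that $Y_1$, $Y_1'$ and $Y_2'$ have bounded second moments, and that $\|Y_2(\theta)\|^2-\|M_\theta\|^2\to0$ in probability for each $\theta$. By the Cauchy–Schwarz inequality, $Y_1$ and $Y_2$ are $\frac12$-Hölder on $\Theta$ with $O_P(1)$ constants. Thus $\sup|Y_1|=O_P(1)$, and the last convergence is uniform on $\Theta$.

It follows from (9) that the maximizer satisfies $v=O_P(1)$. Uniformly for bounded $v$, the right side of (9) equals $vY_1(\theta_0)-v^2I_n(\theta_0)/(2\tau_n^2)+o_P(1)$. Therefore
$$\sqrt{k_nI_n(\theta_0)}\,(\hat\theta-\theta_0)=\frac{n\operatorname{tr}(PB_{\theta_0})}{2\sqrt{k_nI_n(\theta_0)}}+o_P(1).$$
The leading term has variance tending to one by (6), and its error of normal approximation in (7) is $O(k_n^{-1/2})$. ∎

## 4. Efficient estimation

We start with the definition of the estimator. Choose $\eta=\eta_n\to0$ such that $\eta\log n\to\infty$. For $x,y\ge0$, let
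$$\kappa_\eta(x,y)=\frac{x^2-y^2}{x^2-2xy\cos\eta+y^2},\qquad\kappa_0(x,y)=\frac{x+y}{x-y},$$
both being zero when $x=y$. Let $\lambda_1,\dots,\lambda_n$ and $u_1,\dots,u_n$ be the eigenvalues and orthonormal eigenvectors of
$$S_\theta=R_\theta^{-1/2}XX^\top R_\theta^{-1/2}.$$
We list the $r=\min(n,p)$ nonzero eigenvalues first. Define
$$H_i=\sum_{j=1}^n\kappa_\eta(\lambda_i,\lambda_j),\qquad\Psi(\theta)=\frac12\sum_{i=1}^nH_i\,u_i^\top B_\theta u_i,\qquad\widehat N(\theta)=\frac1{n^2}\sum_{i=1}^nH_i^2.$$
Let $\bar\theta$ be the MLE computed from the first $\min(p,\lfloor n/2\rfloor)$ variables, rounded to the nearest point of $\Theta\cap(\tau_n\sqrt n)^{-1}\mathbb Z$. Our estimator is
$$\tilde\theta=\bar\theta+\frac{\Psi(\bar\theta)}{\widehat N(\bar\theta)\,I_n(\bar\theta)}.\tag{10}$$

For the lower bound we use the mixture
$$Q_\theta=\int_{O(p)}P_{\theta,OAO^\top}\,dO,$$
where $dO$ is the Haar probability measure. It describes a statistician who knows the eigenvalues of $A$ but not its eigenvectors.

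The law of $XX^\top$ is the same under $Q_\theta$ and $P_{\theta,A}$. Under either, $S_\theta$ is distributed as $S=GAG^\top$, where $G$ is an $n\times p$ standard Gaussian matrix. In particular, $U=(u_1,\dots,u_n)$ can be taken Haar distributed and independent of $\lambda=(\lambda_i)$.

The next three lemmas concern $S$ and hold uniformly over $A\in\mathcal A_n$. We write $N=N(A)$ and
$$F(x)=n\int\kappa_\eta(x,y)\,d\mu(y),\qquad F_i=F(\lambda_i),\qquad H_i^0=\sum_j\kappa_0(\lambda_i,\lambda_j).$$
Inside norms and inner products, $F$, $H$ and $H^0$ denote vectors in $\mathbb R^n$.

**Lemma 4.1.** *Let $\varepsilon_n$ be the Kolmogorov distance between $n^{-1}\sum_i\delta_{\lambda_i}$ and $\mu$. Then $\mathbb E\varepsilon_n^2\le C/(\log n)^2$.*

The main step is the following approximation of the score.

**Lemma 4.2.** *The score of the family $(Q_\theta)$ is $\frac12\sum_i\xi_i\,u_i^\top B_\theta u_i$, where $\xi\in\mathbb R^n$ depends only on $\lambda$ and $A$. Furthermore,*
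$$\mathbb E\|H-F\|^2+\mathbb E\big|\|F\|^2-n^2N\big|+\mathbb E\big|\langle F,H^0\rangle-n^2N\big|=o(n^3),\tag{11}$$
$$\mathbb E\|\xi-F\|^2=o(n^3).\tag{12}$$

**Lemma 4.3.** *Let $B$ and $L$ be deterministic traceless symmetric matrices with $\|B\|\le1$ and $\|L\|=O(n^{-1/2})$. Then*
$$\operatorname{tr}\big(BF(e^{L/2}Se^{L/2})\big)=\operatorname{tr}\big(BF(S)\big)+N\operatorname{tr}(BL)+o_P(\sqrt n).$$

By a *loss* we mean a bounded, continuous, even function $\mathcal L\ge0$ that is nondecreasing on $[0,\infty)$. We let $\chi$ be a standard normal variable.

**Theorem 4.4.** *Assume (R) and $A\in\mathcal A_n$. Put $j_n(\theta)=N(A)I_n(\theta)$, $\Delta_n(\theta)=\Psi(\theta)/\sqrt{j_n(\theta)}$ and $\theta_h=\theta_0+h/\sqrt{j_n(\theta_0)}$.*

*(i) Under $Q_{\theta_0}$, $\Delta_n(\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,1)$, and for every bounded sequence $h=h_n$,*
$$\log\frac{dQ_{\theta_h}}{dQ_{\theta_0}}=h\Delta_n(\theta_0)-\frac{h^2}2+o_P(1).$$

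*(ii) For every loss $\mathcal L$ and all estimators $\check\theta$, which may use the eigenvalues of $A$,*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \sup_{|h|\le M}\ \sup_{O\in O(p)}\mathbb E_{\theta_h,OAO^\top}\,\mathcal L\big(\sqrt{j_n(\theta_0)}\,(\check\theta-\theta_h)\big)\ge\mathbb E\mathcal L(\chi).$$

*(iii) Under $P_{\theta_0,A}$, we have $\widehat N(\bar\theta)I_n(\bar\theta)/j_n(\theta_0)\to1$ in probability, and*
$$\sqrt{N(A)\,I_n(\theta_0)}\,(\tilde\theta-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

Since (iii) holds along every sequence of parameters, $\tilde\theta$ attains the bound in (ii).

*Proof.* **Step 1: the information.** The matrix $B_\theta$ is orthogonally similar to
$$e^{-L/2}(e^L)'e^{-L/2}=\int_{-1/2}^{1/2}e^{sL}L'e^{-sL}\,ds,\qquad L=L(\theta).$$
By (R), this differs from $B_{\theta_0}$ by $O(\tau_n|\theta-\theta_0|)$ in Frobenius norm. Thus $I_n(\theta_h)/I_n(\theta_0)\to1$ uniformly for bounded $h$.

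Antisymmetry of $\kappa_\eta$ gives $\sum_iH_i=0$. By Lemma 4.2, centering $\xi$ or $F$ therefore changes its squared norm by $o(n^3)$ in $L^1$. Let $q_h$ be the density of $Q_{\theta_h}$, let $\mathbb E_h$ be the corresponding expectation, and put $\dot\ell_h=\partial_h\log q_h$. Applying (6) conditionally on $\lambda$, we obtain
$$\mathbb E_h\dot\ell_h^{\,2}\to1\quad\text{uniformly for bounded }h.\tag{13}$$

**Step 2: a statistic under the alternatives.** Let
$$\Delta^*=\frac{\operatorname{tr}(B_{\theta_0}F(S_{\theta_0}))}{2\sqrt{j_n(\theta_0)}}.$$
Under $Q_{\theta_0}$, (6) and (11) show that $\Delta_n(\theta_0)-\Delta^*=o_P(1)$ and that the conditional variance of $\Delta^*$ given $\lambda$ tends to one. Lemma 2.2 gives $\max_i|F_i|\le Cn$, so (7) yields $\Delta^*\xrightarrow{\mathcal D}\mathcal N(0,1)$.

Under $Q_{\theta_h}$, the matrix $S_{\theta_0}$ is distributed as $e^{L/2}Se^{L/2}$ with $L=L(\theta_h)$. By (R), $\|L\|=O(n^{-1/2})$ and $N\operatorname{tr}(B_{\theta_0}L)/(2\sqrt{j_n(\theta_0)})\to h$. Lemma 4.3 then gives, for every fixed $h$,
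$$\Delta^*-h\xrightarrow{\mathcal D}\mathcal N(0,1)\quad\text{under }Q_{\theta_h}.\tag{14}$$

**Step 3: proof of (i).** Relations (13) and (14) say that $\Delta^*$ asymptotically attains the Cramér–Rao bound. We show that this forces local asymptotic normality; compare [22].

Fix $M>0$. Let $\phi$ be smooth and bounded, with bounded derivative, and equal to the identity on $[-2M,2M]$. We have
$$\partial_h\,\mathbb E_h\phi(\Delta^*-h)=\mathbb E_h[\dot\ell_h\,\phi(\Delta^*-h)]-\mathbb E_h\phi'(\Delta^*-h).$$
By (14), the integral of the left side over $[-M,M]$ tends to zero. Using (13) and $\mathbb E\phi'(\chi)=\mathbb E[\chi\phi(\chi)]$, we deduce that
$$\int_{-M}^M\mathbb E_h\big(\dot\ell_h-\phi(\Delta^*-h)\big)^2dh\to2M\,\mathbb E(\chi-\phi(\chi))^2.$$
The right side can be made arbitrarily small by the choice of $\phi$. Hence
$$\int_{-M}^M\mathbb E_h\big[|\dot\ell_h-\Delta^*+h|\,\mathbf 1_{|\Delta^*|\le M}\big]\,dh\to0.$$
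Since $\partial_h(e^{-h\Delta^*+h^2/2}q_h)=e^{-h\Delta^*+h^2/2}(\dot\ell_h-\Delta^*+h)q_h$, it follows that
$$\sup_{|h|\le M}\int_{\{|\Delta^*|\le M\}}\big|e^{-h\Delta^*+h^2/2}q_h-q_0\big|\to0.$$
As $M$ is arbitrary and $\Delta^*$ is tight, (i) is proved.

**Step 4: proof of (ii).** The Hájek–Le Cam theorem [23, Theorem 3.11.5] states that, in locally asymptotically normal experiments with unit information, the local asymptotic minimax risk for estimating $h$ is at least $\mathbb E\mathcal L(\chi)$. By (i), it applies to $(Q_{\theta_h})$. The risk under $Q_{\theta_h}$ is an average over $O$, so it is at most the supremum over $O$.

**Step 5: proof of (iii).** Let $h=h_n$ be deterministic and bounded. By (i), $Q_{\theta_h}$ and $Q_{\theta_0}$ are mutually contiguous. Expanding $\log(q_{h+1}/q_h)$ by (i) around $\theta_h$ gives $\Delta_n(\theta_h)-\frac12+o_P(1)$. Expanding it around $\theta_0$ gives $\Delta_n(\theta_0)-h-\frac12+o_P(1)$. Together with (11) and contiguity, this shows that under $Q_{\theta_0}$,
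$$\Delta_n(\theta_h)=\Delta_n(\theta_0)-h+o_P(1),\qquad\widehat N(\theta_h)/N=1+o_P(1).\tag{15}$$
These statistics are functions of $XX^\top$, so (15) also holds under $P_{\theta_0,A}$.

We finish with Le Cam's discretization argument. Theorem 3.2 gives $\bar\theta-\theta_0=O_P(1/(\tau_n\sqrt n))$. With probability arbitrarily close to one, $\bar\theta$ is therefore one of a bounded number of deterministic points $\theta_h$ with $h$ bounded. So (15) holds at $\bar\theta$. Substitution in (10) gives $\sqrt{j_n(\theta_0)}(\tilde\theta-\theta_0)=\Delta_n(\theta_0)+o_P(1)$. ∎

The next result needs neither an upper bound on $p$ nor a condition on $A$.

**Corollary 4.5.** *Assume (R) and $p\ge n/\Lambda$. Let $\Theta_0$ be a nondegenerate compact interval in the interior of $\Theta$, and put $N_*=\frac n3\{1-(1-p/n)_+^3\}$. For every loss $\mathcal L$,*
$$\inf_{\check\theta}\ \sup_{\theta\in\Theta_0}\ \sup_{A>0}\ \mathbb E_{\theta,A}\,\mathcal L\big(\sqrt{N_*I_n(\theta)}\,(\check\theta-\theta)\big)\to\mathbb E\mathcal L(\chi).$$
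*The limit is attained by $\tilde\theta$ computed from the first $\min(p,n)$ variables.*

*Proof.* The covariance matrix of these variables belongs to $\mathcal A_n$, and its effective number of replicates is at least $N_*$ by (3). Theorem 4.4(iii) gives the upper bound.

For the lower bound take $a_k=4^{-k}$, which satisfies (4). Put $x_k=a_kb/(1+a_kb)$, with $b=b(z)$ as in (2). If $|a_kb|\le1/2$, then $|x_k|\le2|a_kb|$. If $|a_kb|\ge2$, then $|1-x_k|\le2/|a_kb|$. At most one index remains, and for it $|x_k|\le\sqrt n$ by (A.1) in the appendix. Hence $\sum_k\operatorname{Im}x_k\le C\sqrt n$.

By (2), $\pi n\rho(t)$ is the limit of this sum as $z\to e^t$. Thus $\rho\le Cn^{-1/2}$ and $N(A)/N_*\to1$. Now apply Theorem 4.4(ii) to the loss $\mathcal L((1-\epsilon)\,\cdot)$ and let $\epsilon\to0$. ∎

## 5. Examples

**Independent variables.** Let $A=\mathrm{Id}$ and $c=p/n$. Then
$$\rho(t)=\frac1{2\pi}\sqrt{\big((x_+-x)(x-x_-)\big)_+},\qquad x=e^t/n,\quad x_\pm=(1\pm\sqrt c)^2.$$
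The first two moments of $x$ are $c$ and $c^2+c$, so $4\pi^2\int\rho^3=c^2+c-(1-c)^2\min(1,c)$. Substitution in (3) gives $N(\mathrm{Id})=p$. For $p\asymp n$, the estimator $\tilde\theta$ thus loses nothing by not knowing that the variables are independent.

The table lists the limiting effective numbers of replicates, divided by $n$. The entries are values of the formulas above, not simulations.

| $p/n$ | 0.25 | 0.5 | 0.75 | 0.9 | 1 | 2 |
|---|---|---|---|---|---|---|
| MLE, any $A$ | 0.188 | 0.250 | 0.188 | 0.090 | – | – |
| $\tilde\theta$, least favorable $A$ | 0.193 | 0.292 | 0.328 | 0.333 | 0.333 | 0.333 |
| $\tilde\theta$, $A=\mathrm{Id}$ | 0.250 | 0.500 | 0.750 | 0.900 | 1.000 | 2.000 |

**Many strongly dependent variables.** Let $a_k=k^{-2}$, the rate of decay for an Ornstein–Uhlenbeck process, and let $p/n\to\infty$. Put $z=\pi^2z'/(4n)$ with $z'<0$, and $y=1+zb(z)/n$. The sum in (2) is $\frac\pi2\sqrt b+o(n)$, so $y$ converges to the root in $(0,1)$ of $z'y^2=y-1$.

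By Vitali's theorem and Lemma 2.2, a translate of $\rho$ converges pointwise and boundedly to $\sqrt{(4e^t-1)_+}/(2\pi e^t)$. This is a reflection of the probability density in the first example with $c=1$. Scheffé's lemma then gives $N(A)/n\to1$. However many such variables are recorded, they are asymptotically worth $n$ replicates.

**The exponential model on $[0,1]$.** This is the setting of [1], with sites that become dense. Scale the covariance as $\theta^{-1}e^{-\theta|s-s'|}$. In the Markov factorization, the first observation carries information $1/(2\theta^2)$, and a step of length $\delta$ carries $\delta/(2\theta)+O(\delta^2)$. Normalizing the determinant changes the total by $O(1/n)$. Hence $I_n(\theta)\to(1+\theta)/(2\theta^2)$. For $p\ge n$ and arbitrary $A$, the minimax asymptotic variance for $\theta$ is therefore
$$\frac{6\,\theta^2}{(1+\theta)\,n}.$$

## 6. Concluding remarks

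On the class (4), formula (3) gives the exact value of additional variables for estimating the range. The term $N_*$ is available whatever the dependence between the variables. The term in $\int\rho^3$ is an additional gain, present when many eigenvalues of $A$ have comparable size. The decreasing information found in [10] is thus a defect of the profile likelihood, and (10) recovers all that can be recovered without knowing the eigenvectors of $A$.

It is observed in [1] that the limit law of the estimated colocated correlation is the same in the two asymptotic frameworks. The factor $N(A)$ has the same property, since under (R) the design enters only through $I_n(\theta)$.

Some cases are not covered. When $p/n\to\infty$ and (4) fails, as for $A=\mathrm{Id}$, we obtain the minimax value but not the exact bound for each spectrum. We have treated one correlation parameter, with known smoothness and exact separability. Finally, the condition $\eta\log n\to\infty$ comes from Lemma 4.1 and is probably conservative. The choice of $\eta$ in finite samples remains to be studied.

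## Appendix

### Proof of Lemma 2.1

Let $f_\theta(\omega)=(\theta^2+\|\omega\|^2)^{-\nu-d/2}$. For an even integrable function $f$, write $\Sigma[f]=\big(\int e^{i\omega\cdot(s_j-s_k)}f(\omega)\,d\omega\big)_{j,k}$. This map is linear and monotone. With $\Sigma_0=\Sigma[f_{\theta_0}]$, set
$$M_\theta=\Sigma_0^{-1/2}\Sigma[f_\theta]\Sigma_0^{-1/2},\qquad E=\Sigma_0^{-1/2}\Sigma\Big[\frac{f_{\theta_0}}{1+\|\omega\|^2}\Big]\Sigma_0^{-1/2}.$$
Then $L(\theta)=(\log M_\theta)^\circ$. Pointwise bounds on the spectral densities give, with $\delta=\theta-\theta_0$,
$$c\,\mathrm{Id}\le M_\theta\le C\,\mathrm{Id},\qquad\pm M_\theta'\le CE,\qquad\pm M_\theta''\le CE,$$
$$c|\delta|E\le\operatorname{sign}(\delta)(\mathrm{Id}-M_\theta)\le C|\delta|E.$$

For $d\le3$, the Gaussian measures with spectral densities $f_{\theta_-}$ and $f_{\theta_+}$ are equivalent on a bounded set [3, Theorem 2]. By the Feldman–Hájek theorem, the form $\int|\phi|^2(f_{\theta_-}-f_{\theta_+})$ has square summable eigenvalues on the closed span of $\{e^{i\omega\cdot s}:s\in T\}$ in $L^2(f_{\theta_-})$. By the min–max principle, the ordered eigenvalues of $E$ are bounded by a constant times this fixed sequence. Hence $\|E\|\le C$ and $\operatorname{tr}E=o(\sqrt n)$, uniformly in the sites and in $\theta_0$. Testing against a single site gives $\|E\|_{op}\ge c$.

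If $\pm D\le E$, then $\|D\|\le\|E\|$, because $\operatorname{tr}((E-D)(E+D))\ge0$. The upper bounds in (R) now follow by differentiating
$$\log M=\int_0^\infty\big\{(1+s)^{-1}\mathrm{Id}-(M+s\,\mathrm{Id})^{-1}\big\}\,ds.$$
For the lower bound,
$$\|L(\theta)\|^2=\|\log M_\theta\|^2-n^{-1}(\operatorname{tr}\log M_\theta)^2\ge\delta^2\big(c\|E\|^2-Cn^{-1}(\operatorname{tr}E)^2\big)\ge c\delta^2$$
for large $n$.

In the second case, the Toeplitz matrices $\Sigma_\theta=(e^{-\theta|j-k|})$, their inverses and their first two derivatives are bounded in operator norm. This gives the upper bounds. The diagonal and first off-diagonal entries show that $\|\Sigma_\theta-s\Sigma_{\theta_0}\|\ge c\sqrt n|\delta|$ for every scalar $s$, which gives the lower bound. ∎

### Proof of Lemma 2.2

The argument is similar to Biane's for free convolution with a semicircle law [18]. Let $z=e^\zeta$ with $0<\operatorname{Im}\zeta<\pi$, and put
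$$x_k=\frac{a_kb}{1+a_kb},\qquad g=\frac{1+\Phi}2=-\frac{zb}n=1-\frac1n\sum_kx_k,\qquad q=\frac1n\sum_kx_k^2.$$
We have $\operatorname{Im}x_k=a_k\operatorname{Im}b/|1+a_kb|^2\ge0$. Dividing (2) by $b$ and taking imaginary parts gives
$$\sum_k|x_k|^2<n.\tag{A.1}$$

If $|a_kb|\ge1/2$, then $|x_k|\ge1/3$. So (A.1) forces $|a_kb|<1/2$ for $k\ge9n$. By (4),
$$\sum_{k>10n}|x_k|\le\Lambda n,\qquad\sum_{k>10n}\operatorname{Im}x_k\le4\Lambda na_{10n}\operatorname{Im}b\le9\Lambda\sum_{9n<k\le10n}\operatorname{Im}x_k.$$
Applying the Cauchy–Schwarz inequality to the first $10n$ terms, we obtain $|g|\le C$ and $(\operatorname{Im}g)^2\le Cn^{-1}\sum_k(\operatorname{Im}x_k)^2$. By (A.1) again,
$$\operatorname{Re}(1-q)\ge\frac2n\sum_k(\operatorname{Im}x_k)^2\ge c\,(\operatorname{Im}g)^2.$$

Differentiating the last two expressions for $g$ with respect to $\zeta$ and eliminating the derivative of $b$ gives $g'=g-g^2/(1-q)$. Hence $|g'|\le C/(\operatorname{Im}g)^2$. The function $-\operatorname{Im}g$ is positive and harmonic in the strip, so we also have $|g'|\le2|\operatorname{Im}g|/\eta$ at $t+i\eta$ for $\eta\le1$. Combining the two bounds gives $|g'|^3\le C\eta^{-2}$.

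This bound on $|g'|$ is integrable in $\eta$, so $\Phi$ extends continuously to $\mathbb R$. Stieltjes inversion gives $\operatorname{Im}\Phi=-2\pi\rho$.

Finally, $\Phi$ is real on the line $\operatorname{Im}\zeta=\pi$. Inside the strip, it tends to $1$ as $\operatorname{Re}\zeta\to+\infty$ and to $2\alpha-1$ as $\operatorname{Re}\zeta\to-\infty$. Apply Cauchy's theorem to $\Phi^3$ on $[-M,M]\times[0,\pi]$, take imaginary parts, and let $M\to\infty$. We find
$$6\pi\int(\operatorname{Re}\Phi)^2\rho-8\pi^3\int\rho^3=\pi\{1-(2\alpha-1)^3\}.$$
Since $\frac16\{1-(2\alpha-1)^3\}+\alpha(1-\alpha)^2=\frac13(1-\alpha^3)$, this is (5). ∎

### Proof of Lemma 3.1

The traceless symmetric matrices form an irreducible representation of $O(n)$ of dimension $(n-1)(n+2)/2$. Hence $\mathbb EW=0$, and the left side of (6) is a multiple of $\operatorname{tr}(B\tilde B)$. Summing over an orthonormal basis gives the constant.

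Equip $SO(n)$ with the Frobenius metric. Its Ricci curvature is $(n-2)/4$, which gives the Poincaré inequality [27]
$$\operatorname{var}f(U)\le Cn^{-1}\,\mathbb E\|\nabla f(U)\|^2.\tag{A.2}$$
It applies on $O(n)$ to functions that are invariant under sign changes of the columns.

Let $Y=UD^\circ U^\top$. Differentiating along $e^{sE}U$, with $E$ antisymmetric, shows that $\|\nabla W\|^2=\Gamma$. For the orthonormal basis $E_{ab}=(e_ae_b^\top-e_be_a^\top)/\sqrt2$, $a<b$, we have $\sum E_{ab}^2=-\frac{n-1}2\mathrm{Id}$ and $\sum E_{ab}YE_{ab}=Y/2$. Thus $\sum[E_{ab},[E_{ab},Y]]=-nY$, and the Laplacian of $W$ is $-nW$. In particular, $\mathbb E\Gamma=n\sigma^2$.

The function $\sqrt\Gamma$ is $4\beta$-Lipschitz, so (A.2) gives $\operatorname{var}\Gamma\le C\sigma^2\beta^2$. For $\phi(s)=\mathbb Ee^{isW}$, integration by parts gives $\phi'(s)=-\frac sn\mathbb E[\Gamma e^{isW}]$. Therefore $|\phi'(s)+s\sigma^2\phi(s)|\le C|s|\sigma\beta/n$, and integrating this inequality proves the last bound. ∎

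### Proof of Lemma 4.1

We may write $S=\sum_ka_kg_kg_k^\top$ with independent standard Gaussian vectors $g_k$. Fix $v>0$, and put
$$b=b(-v),\qquad\hat b=\operatorname{tr}(S+v)^{-1},\qquad b_k=g_k^\top(S-a_kg_kg_k^\top+v)^{-1}g_k.$$
Let $\phi(x)=x/(1+x)$. Equation (2), extended by continuity to $z=-v$, and the Sherman–Morrison formula give
$$n=vb+\sum_k\phi(a_kb)=v\hat b+\sum_k\phi(a_kb_k).$$

By concavity and monotonicity,
$$-(1-s)_+\phi(x)\le\phi(sx)-\phi(x)\le(s-1)_+\phi(x).$$
Take $x=a_kb$ and $s=b_k/b$. If $\hat b\le b$, use the upper bound and $(s-1)_+\le|b_k-\hat b|/b$. If $\hat b>b$, use the lower bound and $(1-s)_+\le|b_k-\hat b|/\hat b$. In both cases,
$$v^2(\hat b-b)^2\le v^2|\hat b-b|\max(\hat b,b)\le\sum_k\phi(a_kb)\,v|b_k-\hat b|.$$
The variance formula for Gaussian quadratic forms and eigenvalue interlacing give $v\,\mathbb E|b_k-\hat b|\le\sqrt{2n}+1$. Since $\sum_k\phi(a_kb)\le n$, we obtain
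$$\mathbb E(v\hat b/n-vb/n)^2\le3n^{-1/2}.$$

Both $v\hat b/n$ and $vb/n$ increase continuously from $\alpha$ to $1$ as $v$ increases. Let $\delta$ be their uniform distance. Using about $n^{1/6}$ values of $v$ at which $vb/n$ is equally spaced, we get $\mathbb E\delta^2\le Cn^{-1/3}$.

Let $D(t)$ be the difference between the two distribution functions at $e^t$. As a function of $t=\log v$, the difference $v(\hat b-b)/n$ is the convolution of $D$ with the logistic density, whose Fourier transform is $\pi\omega/\sinh\pi\omega$.

Let $K_M$ be the Fejér kernel with transform $(1-|\omega|/M)_+$, where $M\ge1$. It is the convolution of the logistic density with the function whose transform is $(1-|\omega|/M)_+\sinh(\pi\omega)/(\pi\omega)$. The $L^1$ norm of this function is at most a constant times the $H^1$ norm of its transform, hence at most $Ce^{4M}$.

The two measures have the same atom at zero. Esseen's smoothing inequality [24, Section XVI.3, Lemma 1], applied to their remaining parts, gives
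$$\varepsilon_n\le2\sup|D*K_M|+\frac{24\sup\rho}{\pi M}\le Ce^{4M}\delta+\frac CM.$$
Taking $M=1+(\log n)/48$ completes the proof. ∎

### Proof of Lemma 4.2

**Step 1: proof of (11).** For $x,y>0$ and $t=\log(x/y)\ne0$,
$$\kappa_0=\coth\frac t2,\qquad\kappa_\eta=(1-w(t))\,\kappa_0,\qquad w(t)=\frac{1-\cos\eta}{\cosh t-\cos\eta}\in[0,1].$$
If $xy=0$, then $\kappa_\eta=\kappa_0$. As functions of $t$, $\kappa_\eta$ and $w$ have total variation at most $C/\eta$ and $2$ respectively, and $\int w\le C\eta$.

Write $w_{ij}=w(\log(\lambda_i/\lambda_j))$ for $i,j\le r$, and $\Omega=2+\max_i\sum_jw_{ij}$. Since $\rho\le C$,
$$\max_i|H_i-F_i|\le Cn\varepsilon_n/\eta,\qquad\Omega\le Cn(\eta+\varepsilon_n).$$
By Lemma 4.1 and $\eta\log n\to\infty$,
$$\mathbb E\|H-F\|^2=o(n^3),\qquad\mathbb E\Omega^2\le Cn^2\eta^2.\tag{A.3}$$

We have $F(e^t)=n\operatorname{Re}\Phi(t+i\eta)$ and $F(0)=-n(1-\alpha)$. Lemma 2.2 therefore gives
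$$|F|\le Cn,\qquad|xF'(x)|\le Cn\eta^{-2/3},\qquad\int F^2d\mu=nN+O(n^2\eta^{1/3}).\tag{A.4}$$
The total variation of $F^2$ on $(0,\infty)$ is at most $Cn^2/\eta$. Hence $\big|\|F\|^2-n^2N\big|\le Cn^3(\eta^{1/3}+\varepsilon_n/\eta)$.

Next, (A.4) and $|\coth(t/2)|\le1+2/|t|$ yield
$$|\langle F,H^0-H\rangle|=\Big|\sum_{i<j\le r}w_{ij}\,\kappa_0(\lambda_i,\lambda_j)(F_i-F_j)\Big|\le Cn^2\eta^{-2/3}\Omega.$$
The right side has expectation $O(n^3\eta^{1/3})$. Together with (A.3), this proves (11).

**Step 2: the score and Stein's identity.** Let $V$ be uniformly distributed among the $p\times r$ matrices with orthonormal columns. For positive definite $r\times r$ matrices $M$, put
$$J(M)=\mathbb E\exp\{-\tfrac12\operatorname{tr}(MV^\top A^{-1}V)\},\qquad f(M)=(\det M)^{(|n-p|-1)/2}J(M).$$
The function $J$ is smooth, log-convex and orthogonally invariant. We regard $J$ and $f$ also as functions of the eigenvalues, and write $\partial_i=\partial/\partial\lambda_i$.

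Since $\det R_\theta=1$, the density of $X$ under $Q_\theta$ is $J(\lambda_1,\dots,\lambda_r)$ times a constant free of $\theta$. We have $d\lambda_i/d\theta=-\lambda_iu_i^\top B_\theta u_i$ and $\operatorname{tr}B_\theta=0$. So the score has the stated form, with
$$\xi_i=-2\lambda_i\partial_i\log J-p\quad(i\le r),\qquad\xi_i=-p\quad(i>r).$$
For $i>r$ we have $\xi_i=F_i=H_i=H_i^0$.

By the Jacobian of the singular value decomposition, the unordered nonzero eigenvalues have density proportional to $f(\lambda)\prod_{i<j}|\lambda_i-\lambda_j|$. In the variables $t_i=\log\lambda_i$, their density is locally Lipschitz, and its logarithmic derivative in $t_i$ is $(H_i^0-\xi_i)/2$. Integration by parts gives Stein's identity
$$\mathbb E[(\xi_i-H_i^0)\phi(\lambda)]=2\,\mathbb E[\lambda_i\partial_i\phi(\lambda)],\qquad i\le r.\tag{A.5}$$

This is valid when $\phi$ and $\lambda_i\partial_i\phi$ are bounded by polynomials in $\lambda$. Indeed, the density decays exponentially as $t_i\to-\infty$ and doubly exponentially as $t_i\to+\infty$, and the Vandermonde factor cancels the poles of $H_i^0$. For fixed $n$ and $A$, both $\phi=F_i$ and $\phi=\xi_i$ qualify, because $V^\top A^{-1}V$ is bounded.

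Taking $\phi=F_i$, summing over $i$, and using (11) and (A.4), we get
$$\mathbb E\langle\xi,F\rangle=n^2N+o(n^3).\tag{A.6}$$
Taking $\phi=\xi_i$, we get
$$\mathbb E\|\xi\|^2=\mathbb E\langle\xi,H\rangle+\mathbb E\sum_{i<j\le r}w_{ij}\,\kappa_0(\lambda_i,\lambda_j)(\xi_i-\xi_j)+2\,\mathbb E\sum_{i\le r}\lambda_i\partial_i\xi_i.\tag{A.7}$$
It suffices to bound the last two terms from above.

**Step 3: a one-sided Hessian bound.** Let $\psi=-2\log f$. We claim that there is a function $K\ge0$ of the eigenvalues, with $\mathbb EK^2\le Cn^2$, such that
$$\psi''(M)[E,E]\le K\operatorname{tr}(M^{-1}EM^{-1}E)\quad\text{for all symmetric }E.\tag{A.8}$$
If $p\le10n$, log-convexity of $J$ gives (A.8) with $K=10n$.

Let $p>10n$. Then $f$ is proportional to the density of $S$. Write $S=S_1+S_2$, with $S_1=\sum_{k\le10n}a_kg_kg_k^\top$. The density $f_1$ of $S_1$ is $(\det M)^{(9n-1)/2}$ times a log-convex function. Extended by zero outside the positive definite cone, it is $C^2$ with bounded derivatives. Inside the cone, its derivatives in the direction $E$ satisfy
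$$f_1''\ge(f_1')^2/f_1-5n\operatorname{tr}(M^{-1}EM^{-1}E)\,f_1.$$
Now $f(M)$ is proportional to $\mathbb Ef_1(M-S_2)$. Averaging the last inequality and using the Cauchy–Schwarz inequality, we obtain
$$\psi''(M)[E,E]\le10n\,\mathbb E\big[\operatorname{tr}(S_1^{-1}ES_1^{-1}E)\,\big|\,S=M\big].$$
We have $S_1^{-1}\le\gamma S^{-1}$ with $\gamma=1+\|S_2\|_{op}/\lambda_{\min}(S_1)$. Thus (A.8) holds with $K=10n\,\mathbb E[\gamma^2\mid S=M]$, which is orthogonally invariant.

To bound the moments of $\gamma$, write $a=a_{10n}$. Standard Gaussian estimates [25, Propositions 10.1, 10.3 and 10.4] give, for $s\ge1$,
$$\mathbb P\Big(\|S_2\|_{op}^{1/2}>\Big(\sum_{k>10n}a_k\Big)^{1/2}+\sqrt{na}+s\sqrt a\Big)\le e^{-s^2/2},\qquad\mathbb P\big(\lambda_{\min}(S_1)<na/s^2\big)\le s^{-9n}.$$
With (4), these imply $\mathbb E\gamma^4\le C$. The claim follows.

**Step 4: proof of (12).** Put $D_i=\lambda_i\partial_i\psi=\xi_i+2r-n+1$. Apply (A.8) at $M=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. The choice $E=e_ie_i^\top$ gives
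$$\lambda_i\partial_i\xi_i\le D_i+K.$$
For $E=e_ie_j^\top+e_je_i^\top$, second-order perturbation of the eigenvalues shows that the left side of (A.8) is $2(\partial_i\psi-\partial_j\psi)/(\lambda_i-\lambda_j)$. After multiplication by $\lambda_i\lambda_j$, the inequality becomes
$$\kappa_0(\lambda_i,\lambda_j)(\xi_i-\xi_j)\le D_i+D_j+2K.$$

The last two terms in (A.7) are therefore at most
$$\mathbb E\Big[\Omega\sum_{i\le r}(|\xi_i|+n+1+K)\Big]\le Cn\eta\big\{\sqrt n\,(\mathbb E\|\xi\|^2)^{1/2}+n^2\big\}.$$
Using (A.3) and (A.6) for the first term, we arrive at
$$\mathbb E\|\xi\|^2\le n^2N+o(n^3)+o(n^{3/2})\,(\mathbb E\|\xi\|^2)^{1/2}.$$
The left side is finite and $N=O(n)$, so $\mathbb E\|\xi\|^2\le n^2N+o(n^3)$. Together with (11) and (A.6), this gives
$$\mathbb E\|\xi-F\|^2=\mathbb E\|\xi\|^2-2\,\mathbb E\langle\xi,F\rangle+\mathbb E\|F\|^2=o(n^3).\qquad∎$$

### Proof of Lemma 4.3

Let $S(s)=e^{sL/2}Se^{sL/2}$. For $y>0$, put $\Pi_y=z(z-S(s))^{-1}$ with $z=ye^{i\eta}$, and let $\Pi_0$ be the projector on the kernel of $S(s)$. Then
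$$F(S(s))=n\Big(\mathrm{Id}-\alpha\Pi_0-2\operatorname{Re}\int_{(0,\infty)}\Pi_y\,d\mu(y)\Big).$$
Every $\Pi_y$, $y\ge0$, satisfies the differential equation (8) and has operator norm at most $1/\sin\eta$. Thus $\|\Pi_y''\|\le C\eta^{-3}\|L\|^2$. The second-order Taylor remainder of $\operatorname{tr}(BF(S(s)))$ on $[0,1]$ is therefore $O(\eta^{-3})=o(\sqrt n)$.

By (8), the derivative at $s=0$ is
$$Y=\sum_{i,j}c_{ij}\,(U^\top BU)_{ij}\,(U^\top LU)_{ij}.$$
The coefficients depend only on $\lambda$ and satisfy $|c_{ij}|\le Cn\eta^{-2}$. For $i\ne j$ they are
$$c_{ij}=\tfrac12\kappa_0(\lambda_i,\lambda_j)(F_i-F_j).$$
Equations (6) and (11) now give
$$\mathbb E[Y\mid\lambda]=\frac{\langle F,H^0\rangle+O(n^2\eta^{-2})}{(n-1)(n+2)}\operatorname{tr}(BL)=N\operatorname{tr}(BL)+o_P(\sqrt n).$$
As a function of $U$, $Y$ is invariant under sign changes of the columns and is Lipschitz with constant $Cn\eta^{-2}\|L\|$. By (A.2), $\operatorname{var}(Y\mid\lambda)=O(\eta^{-4})=o(n)$. ∎
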